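\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\U{\mathcal{U}}
\def\M{\mathcal{M}}
\def\ts{\tilde\sigma}
\def\KL{\mathrm{KL}}
\date{}

\begin{document}
\sloppy
\begin{flushleft}
{\Large\textbf{A temperature for the STDP window: when STDP and homeostatic plasticity teach a noisy network to replay every bounded ergodic stimulus.}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Galtier and Wainrib proposed that spike-timing dependent plasticity (STDP), combined with homeostatic plasticity, makes a recurrent network replay its stimuli. This letter determines when it does, for a noisy rate network with fixed hidden connections whose plastic feedback is silent during learning and saturates during replay. Among narrow STDP windows $k$ normalized as theirs, one number decides the outcome: the \emph{temperature} $\theta=\int|h|\,k(dh)$. Let $\sigma,\ts>0$ be the noise amplitudes during learning and replay. If $\ts^2=\theta\sigma^2$, then a single large network, with a narrow window and a high saturation level, learns any stationary ergodic stimulus bounded by $1$, online and from one trajectory. From every initial state, its spontaneous activity converges to a law within a prescribed distance of the evoked law. With enough memory, it also reproduces the law of trajectories over a prescribed horizon. If $\ts^2\neq\theta\sigma^2$, the error stays bounded away from zero in the same limit, for every stimulus. The feedback tends to the Bayesian predictor exactly when $\theta=1$. The original window has $\theta=0$, and a small shift of it suffices to make $\theta$ positive.

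\section{Introduction}
The cortex remains active when its stimuli are removed. This spontaneous activity resembles the activity that the stimuli evoked \cite{kenet}, and the two distributions approach each other during development \cite{berkes}. A common reading is that plasticity builds a generative model of the environment. The theoretical question is which synaptic rules can do so, and for which environments.

In machine learning, such models are built by training a driven network to predict its input and then closing the loop \cite{jaeger}. The first step is well understood. Least squares gives mean-square approximation along ergodic trajectories \cite{hart}, and there are recent guarantees over fixed horizons given a true past \cite{cao,wieck}. The second step is harder, because the closed loop visits states that were rare in training, where errors can create spurious attractors. Its stability is usually assumed \cite{lu}. Time-uniform approximation theorems \cite{bishop} show that good weights exist for suitable targets, but not that learning finds them.

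In neuroscience, STDP is known to act as a time derivative \cite{xie}. Galtier and Wainrib \cite{gw} combined it with a homeostatic term and showed that, for slow periodic inputs and without hidden neurons, the resulting rule descends a relative entropy. Replay itself was illustrated numerically, as it was in the later extension to noise and hidden neurons \cite{gmwj}. Other predictive rules reproduce evoked statistics in simulations \cite{ac,af}. Networks assumed to perform a task optimally have also been shown to reactivate task states by Langevin sampling \cite{krishna}.

This letter proves a necessary and sufficient condition for replay under the rule of \cite{gw}, with a general narrow window. The stimulus need only be bounded, stationary and ergodic. It may be fast, random, chaotic or partially observed. The network is noisy and has a fixed hidden layer, made of linear memory neurons and random sigmoidal neurons. Its plastic feedback is silent during learning and saturates during replay. In the limit of many neurons, narrow windows and high saturation level, there is a dichotomy. If the ratio of the noise variances in replay and in learning equals the moment $\theta$ of the window, the evoked law is recovered for all stimuli, uniformly. Otherwise it is recovered for none. We know of no earlier proof that a local rule yields the correct closed-loop stationary law in this generality.

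Several ingredients are classical. Replacing a drift by its conditional expectation preserves marginals \cite{gyongy}. The forward and backward derivatives of a diffusion differ by the gradient of its log-density \cite{nelson}, and this gradient can be traded against noise \cite{song}. Regression on symmetric increments learns the probability current \cite{boffi}. The contributions here are to identify the moment of the window that selects among these derivatives, to pass from mean-square learning to the stationary law of the closed loop uniformly in the stimulus, and to prove the converse.

Section \ref{s:theory} describes the network and a family of ideal feedbacks. Section \ref{s:rule} gives the learning rule and defines the temperature of a window. Section \ref{s:link} links the two and proves the main results.

\section{Theoretical feedback for replay}\label{s:theory}

\subsection{Set-up}
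Time is measured in membrane time constants, a prime denotes transposition, and $g_c(t)=ce^{-ct}\mathbf 1_{t\ge0}$. A \emph{stimulus} is a stationary ergodic process $(u_t)_{t\in\R}$ with c\`adl\`ag paths and values in $[-1,1]^d$. We write $\U$ for the class of all stimuli. A periodic input belongs to it once its phase is drawn uniformly.

The network has visible neurons $v=x^0\in\R^d$, which receive a drive $dY$, and a chain of memory neurons $x^1,\dots,x^m\in\R^d$ with rate $\lambda>0$:
\[
dv=-v\,dt+dY,\qquad \dot x^i=\lambda(x^{i-1}-x^i),\quad 1\le i\le m .
\]
With $x=(v,x^1,\dots,x^m)\in\R^N$ and $N=d(m+1)$, this reads
\begin{equation}\label{e:net}
dx=Ax\,dt+J\,dY,\qquad v=J'x,\qquad J'A=-J' .
\end{equation}
The matrix $A$ is stable. The pair $(A,J)$ is controllable, because the last nonzero block of $A^iJ$ is $\lambda^iI$, in position $i$.

There are also $n$ sigmoidal neurons with rates $r_j(x)=\tanh(a_j\cdot x+b_j)$. This architecture of filters followed by a static nonlinearity is classical \cite{boyd}. For each $m$, the $(a_j,b_j)_{j\ge1}$ are independent standard Gaussian vectors. Almost surely they are dense in $\R^{N+1}$, with $a_j\ne0$ and $(a_i,b_i)\ne\pm(a_j,b_j)$ for $i\neq j$. We fix such a draw. The functions $r_j$ are then linearly independent \cite{sussmann}. Their span is dense in $L^2$ of every probability measure on $\R^N$, by Theorem 1 of \cite{hornik} and continuity in $(a,b)$.

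The network runs in two modes:
\begin{align}
\text{evoked:}\quad & dY=u\,dt+\sigma\,dB,\label{e:ev}\\
\text{spontaneous:}\quad & dY=f(x)\,dt+\ts\,dB .\label{e:sp}
\end{align}
Here $\sigma,\ts>0$, and $B$ is a Brownian motion independent of $u$. The feedback is $f=\chi_K(Wr)$, where $W\in\R^{d\times n}$ is the plastic connectivity and $\chi_K$ clips each coordinate to $[-K,K]$. We let $\chi_\infty$ be the identity. For any feedback $f$, the spontaneous mode has generator
\[
L_f\psi=(Ax+Jf)\cdot\nabla\psi+\tfrac{\ts^2}{2}\Delta_v\psi .
\]
The evoked activity is always taken in its stationary regime, and $\rho$ denotes the law of $x_0$. The goal is to make $\rho$ the limiting law of the spontaneous mode. Constants $C$ may change from line to line, but do not depend on the stimulus.

\subsection{A family of ideal feedbacks}
By linearity, the evoked state splits as $x_t=s_t+\xi_t$, where $s_t=\int_0^\infty e^{Ah}Ju_{t-h}\,dh$ satisfies $|s_t|+|\dot s_t|\le C$. The process $\xi$ is a stationary Ornstein--Uhlenbeck process independent of $u$. Its covariance $\Sigma$ is positive definite by controllability, and
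\begin{equation}\label{e:lyap}
A\Sigma+\Sigma A'=-\sigma^2JJ' .
\end{equation}
Let $\varphi$ be the density of $\xi_0$ and put $y(x)=J'\Sigma^{-1}x$. The $d$ channels are identical and uncoupled, so $J'\Sigma^{-1}J=\kappa I$ for some $\kappa>0$.

Let $\M$ be the weak closure of the set of laws of $(s_0,u_0)$, $u\in\U$. These laws have a common compact support, so $\M$ is compact. For $\mu\in\M$ and $\theta\in\R$, define
\[
\rho^\mu(x)=\int\varphi(x-s)\,\mu(ds,du),\qquad
\hat u^\mu(x)=\frac1{\rho^\mu(x)}\int u\,\varphi(x-s)\,\mu(ds,du),
\]
\begin{equation}\label{e:F}
F^\mu_\theta=\hat u^\mu-c_\theta\nabla_v\log\rho^\mu,\qquad c_\theta=\frac{(1-\theta)\sigma^2}{2}.
\end{equation}
When $\mu$ comes from a stimulus, $\rho^\mu$ is the density of $\rho$ and $\hat u^\mu(x_0)=\E[u_0|x_0]$. We then often drop the superscript.

\begin{proposition}\label{p:ideal}
Fix $\theta\in\R$ and let $\tilde\theta=\ts^2/\sigma^2$.
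\begin{enumerate}
\item[(a)] We have $e^{-C(1+|x|)}\varphi\le\rho^\mu\le e^{C(1+|x|)}\varphi$. The function $F_\theta^\mu-c_\theta y$ is bounded and Lipschitz, uniformly in $\mu\in\M$.
\item[(b)] If $\mu_j\to\mu$, then $\rho^{\mu_j}\to\rho^\mu$ and $F_\theta^{\mu_j}\to F^\mu_\theta$ locally uniformly.
\item[(c)] For $\mu\in\M$, every continuous $f$ and every $\psi\in C_c^\infty(\R^N)$,
\begin{equation}\label{e:id}
\int (L_f\psi)\,\rho^\mu=\int (f-F^\mu_{\tilde\theta})\cdot\nabla_v\psi\;\rho^\mu .
\end{equation}
This identity also holds when $\ts=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bounds on $\rho^\mu$ hold because $s$ is bounded. The vector $F^\mu_\theta(x)-c_\theta y(x)$ is the mean of $u-c_\theta J'\Sigma^{-1}s$ under the probability proportional to $\varphi(x-s)\mu(ds,du)$. Its derivative in $x$ is the covariance of this bounded variable with $\Sigma^{-1}s$. This proves (a). Weak convergence gives pointwise convergence in (b), and equicontinuity makes it locally uniform.

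For (c), suppose first that $\mu$ comes from a stimulus. Apply It\^o's formula to $\psi(x_t)$, take expectations and use stationarity:
\[
\int\Big[(Ax+J\hat u^\mu)\cdot\nabla\psi+\tfrac{\sigma^2}2\Delta_v\psi\Big]\rho^\mu=0 .
\]
By (b), this extends to all of $\M$. Subtract it from the left side of \eqref{e:id}, note that $(\ts^2-\sigma^2)/2=-c_{\tilde\theta}$, and integrate the Laplacian by parts.
\end{proof}

We use Echeverr\'ia's theorem in the following form (Theorem 4.9.17 of \cite{ek}). If $f$ is Lipschitz and a probability $\nu$ satisfies $\int L_f\psi\,d\nu=0$ for all $\psi\in C_c^\infty$, then $\nu$ is invariant for the diffusion. Thus the feedback $F_\theta^\mu$ leaves $\rho^\mu$ invariant when $\ts^2=\theta\sigma^2$. This is exact for every $m$, although the evoked state need not be Markov.

\subsection{Example}\label{s:ex}
Take $u\equiv0$. Then $\rho=\mathcal N(0,\Sigma)$ and $F_\theta=c_\theta y$ is linear. For $\theta>0$, rescaling $x$ shows that the spontaneous mode with feedback $F_\theta$ has the invariant law $\mathcal N\big(0,\frac{\ts^2}{\theta\sigma^2}\Sigma\big)$. Each visible neuron has spontaneous variance $\ts^2/(2\theta)$ and evoked variance $\sigma^2/2$, whatever the length of the memory. So $\theta$ is the relative temperature at which the feedback must be run.

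\section{A biological learning rule}\label{s:rule}

\subsection{Mathematical description}
An STDP window is a finite signed measure $k$ on the lags $h=t_{\rm post}-t_{\rm pre}$. Writing $r_j(t)$ for $r_j(x_t)$, we set
\[
\delta_k[v_i,r_j](t)=\int_{h\ge0}v_i(t)\,r_j(t-h)\,k(dh)+\int_{h<0}v_i(t+h)\,r_j(t)\,k(dh).
\]
This uses only past activity. In the evoked mode, the connectivity starts from an arbitrary value at $t=0$ and follows
\begin{equation}\label{e:rule}
(1+t)\,\dot W_{ij}=\underbrace{\delta_k[v_i,r_j]}_{\text{STDP}}-\underbrace{\sum_{p}W_{ip}\,r_p\,r_j}_{\text{homeostatic plasticity}} .
\end{equation}
This is the rule of \cite{gw}, with a general window and a decreasing learning rate.

We call $(k_\tau)$ a \emph{narrow family of temperature $\theta$} if, as $\tau\to0$,
\begin{equation}\label{e:win}
\int k_\tau(dh)\to1,\quad \int h\,k_\tau(dh)\to1,\quad \int h^2\,|k_\tau|(dh)\to0,\quad \int|h|\,k_\tau(dh)\to\theta .
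\end{equation}
The first two conditions are the normalization of \cite{gw}, and the third says that the window is narrow. Together they make the window act as $1+\frac d{dt}$ on smooth signals. The number $\theta$ has no effect on such signals, and matters only in the presence of noise.

\subsection{Biological mechanisms}

\subsubsection{Silent feedback and locality}
The feedback does not appear in \eqref{e:ev}. This plays the role of the input estimate $\bar{\mathbf v}$ of \cite{gw}, from which the recurrent drive is subtracted. Indeed, $v$ is $u*g_1$ plus noise, whatever $W$ is. The rule is local in the same sense as theirs: a synapse needs the activities of its two neurons and the total synaptic input $(Wr)_i$.

\subsubsection{Widths of the two lobes}
For $|\theta|<1$, put $\tau_\pm=(1\pm\theta)\tau$ and consider the density
\[
k_\tau(h)=\frac{1+\tau_-}{2\tau}\,g_{1/\tau_+}(h)-\frac{1-\tau_+}{2\tau}\,g_{1/\tau_-}(-h).
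\]
The four integrals in \eqref{e:win} equal $1$, $1$, $O(\tau)$ and $\theta+O(\tau)$. The temperature is therefore $(\tau_+-\tau_-)/(\tau_++\tau_-)$, which is positive when the potentiation lobe is the wider one. The window of \cite{gw} is the case $\tau_+=\tau_-$, so its temperature is zero.

\subsubsection{A transmission delay}
The window of \cite{gw} can be written $q-\dot q$, with $q(h)=e^{-|h|/\tau}/(2\tau)$. Shift it to the right by $h_0\ge0$, as a presynaptic delay in the plasticity pathway would. Integration by parts gives
\[
\int|h|\,k(dh)=1-e^{-h_0/\tau}+O(\tau+h_0),
\]
while $\int h\,k(dh)=1+h_0$ and $\int h^2|k|(dh)=O(\tau+h_0^2/\tau)$. The shift $h_0=a\tau$ thus gives $\theta=1-e^{-a}$, and the shift $h_0=\tau^{2/3}$ gives $\theta=1$.

\section{Link between the theoretical feedback and the biological rule}\label{s:link}

\subsection{Three technical results}
Three gaps separate \eqref{e:rule} from replay. The rule sees only one trajectory. It sees neither $\hat u$ nor $\rho$. Finally, it controls errors only in mean square under $\rho$, while the closed loop may settle where $\rho$ is small. We treat these in turn.

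\subsubsection{The online rule is a regression}
Let $z=\int v_h\,k(dh)$. The next lemma is a continuous-time form of a known fact on stochastic approximation \cite{gyorfi}.

\begin{lemma}\label{l:sa}
For every stimulus, window and initial connectivity, $W(t)$ converges almost surely to the deterministic matrix $W^*$ such that $W^*r(x_0)$ is the coordinatewise $L^2$ projection of $z$ on the span of $r_1(x_0),\dots,r_n(x_0)$.
\end{lemma}

\begin{proof}
Put $\Gamma_t=r(t)r(t)'$ and $\Gamma=\E\Gamma_0$. The matrix $\Gamma$ is positive definite, since the $r_j$ are linearly independent and $\rho$ has a positive density. By stationarity, $\E\,\delta_k[v,r]=\E[z\,r(0)']$. The projection is given by $W^*=\E[z\,r(0)']\Gamma^{-1}$. The difference $Z=W-W^*$ satisfies
\[
(1+t)\dot Z=M_t-Z\Gamma_t,\qquad M_t=\delta_k[v,r](t)-W^*\Gamma_t,\qquad \E M_t=0 .
\]
The stimulus is ergodic and the increments of $B$ are mixing, so the pair is ergodic. Hence the time averages of $M_t$ and $\Gamma_t-\Gamma$ tend to zero almost surely. Pass to the time $\ell=\log(1+t)$. By integration by parts, the integrals in $\ell$ of these two matrices over $[\ell_0,\ell_0+h]$ tend to zero as $\ell_0\to\infty$, uniformly in $h\in[0,1]$.

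On $[\ell_0,\ell_0+1]$, let $D(\ell)=Z(\ell)-Z(\ell_0)e^{-(\ell-\ell_0)\Gamma}$. Then $D(\ell_0)=0$ and
\[
\frac{dD}{d\ell}=-D\Gamma_t+M_t-Z(\ell_0)e^{-(\ell-\ell_0)\Gamma}(\Gamma_t-\Gamma).
\]
After another integration by parts, the primitives of the last two terms are $o(1)(1+|Z(\ell_0)|)$. Since $|\Gamma_t|\le n$, Gronwall's lemma gives the same bound for $D$. If $\gamma>0$ is the smallest eigenvalue of $\Gamma$, we obtain
$|Z(\ell_0+1)|\le(e^{-\gamma}+o(1))|Z(\ell_0)|+o(1)$.
Together with the bound on $D$, this gives $Z\to0$.
\end{proof}

\subsubsection{STDP as a stochastic derivative}

\begin{lemma}\label{l:der}
For every stimulus and every $h\in\R$,
\begin{equation}\label{e:exp}
\E[v_h|x_0]=v_0+h\big(\hat u(x_0)-v_0\big)+\frac{|h|-h}2\,\sigma^2\nabla_v\log\rho(x_0)+R_h,
\end{equation}
with $\|R_h\|_{L^2}\le Ch^2$. Consequently, for a narrow family of temperature $\theta$,
\[
\lim_{\tau\to0}\ \sup_{u\in\U}\big\|\E[z|x_0]-F_\theta(x_0)\big\|_{L^2}=0 .
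\]
\end{lemma}

\begin{proof}
We start with the noise. The conditional mean of $\xi_h$ given $(u,\xi_0)$ is $e^{Ah}\xi_0$ for $h\ge0$, and $\Sigma e^{A'|h|}\Sigma^{-1}\xi_0$ for $h<0$. By \eqref{e:lyap}, $\Sigma A'\Sigma^{-1}=-A-\sigma^2JJ'\Sigma^{-1}$. In both cases the conditional mean is therefore
\[
\xi_0+hA\xi_0-\frac{|h|-h}2\,\sigma^2JJ'\Sigma^{-1}\xi_0+O(h^2|\xi_0|).
\]
Differentiating $\rho(x)=\E\varphi(x-s_0)$ gives $\Sigma^{-1}\E[\xi_0|x_0]=-\nabla\log\rho(x_0)$.

For the signal, $s_h=s_0+\int_0^h(As_t+Ju_t)\,dt$ and $|s_t-s_0|\le C|t|$. The stimulus may vary arbitrarily fast, but stationarity moves the time shift from $u$ to $s$:
\[
\rho(x)\,\E[u_t-u_0|x_0=x]=\E\big[(u_t-u_0)\varphi(x-s_0)\big]
=\E\big[u_0\big(\varphi(x-s_{-t})-\varphi(x-s_0)\big)\big].
\]
Since $s$ is bounded and Lipschitz, $|\varphi(x-s_{-t})-\varphi(x-s_0)|\le C|t|e^{C|x|}\varphi(x-s_0)$. Thus $|\E[u_t-u_0|x_0]|\le C|t|e^{C|x_0|}$, whose $L^2$ norm is at most $C|t|$. It follows that
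\[
\E[s_h|x_0]=\E[s_0+hAs_0|x_0]+hJ\hat u(x_0)+O_{L^2}(h^2).
\]
Adding the two parts and applying $J'$ gives \eqref{e:exp}. The last claim follows by integrating \eqref{e:exp} against $k_\tau$ and using \eqref{e:win}.
\end{proof}

\subsubsection{Small errors do not create attractors}
For a signed measure $\nu$, put $\|\nu\|_*=\int(1+|x|^2)\,|\nu|(dx)$. This norm controls total variation and second moments. Call a family of Lipschitz feedbacks \emph{confining} if there are a constant $C$ and a positive definite quadratic form $V$ such that all its members satisfy
\[
|f(x)|\le C(1+|x|),\qquad (Ax+Jf(x))\cdot\nabla V(x)\le C-|x|^2 .
\]
No common Lipschitz constant is required.

\begin{lemma}\label{l:erg}
\begin{enumerate}
\item[(a)] For $f$ in a confining family, the spontaneous mode has a unique invariant law $\pi_f$. From every initial state, its law converges to $\pi_f$ exponentially fast in total variation.
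\item[(b)] If $f_j$ and $f$ belong to one confining family and $f_j\to f$ in Lebesgue measure on bounded sets, then $\|\pi_{f_j}-\pi_f\|_*\to0$.
\item[(c)] For $K<\infty$, the Lipschitz maps with values in $[-K,K]^d$ form a confining family. For $\theta>0$, so do the maps $\chi_K(F^\mu_\theta)$ with $0<K\le\infty$ and $\mu\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $L_fV^2=2VL_fV+\ts^2|\nabla_vV|^2\le C-\alpha V^2$, with $\alpha>0$ and $C$ common to the family. Hence
\begin{equation}\label{e:mom}
\E^f_xV(x_t)^2\le e^{-\alpha t}V(x)^2+C .
\end{equation}
Let $P^f_x$ be the law on $[0,t]$ of the spontaneous mode started at $x$. The state is a linear functional of the drive $Y$, and Girsanov's theorem applies to drifts of linear growth (Corollary 3.5.16 of \cite{ks}). For $f$ and $g$ in the family or equal to zero, it gives
\begin{equation}\label{e:gir}
\KL(P^f_x|P^g_x)=\frac1{2\ts^2}\int_0^t\E^f_x|f-g|^2(x_h)\,dh .
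\end{equation}
We also use the entropy inequality, valid for any event $G$:
\begin{equation}\label{e:ent}
P(G)\log\frac1{Q(G)}\le\KL(P|Q)+\log2 .
\end{equation}
Under $P^0_x$, the state at time $h>0$ is Gaussian with mean $e^{Ah}x$ and a nondegenerate covariance that does not depend on $x$.

(a) We apply Harris' theorem (Theorem 1.5 of \cite{hms}). Assume \eqref{e:mom}, and assume that on each sublevel set of $V$ the time-one transition laws are pairwise within total variation distance $1-\eta$, for some $\eta>0$. The theorem gives a unique invariant law, at distance at most $C_fe^{-\gamma_ft}(1+V(x)^2)$ from the law at time $t$, with $\gamma_f>0$.

To check the hypothesis, let $x,\bar x$ lie in a fixed ball and let $G$ be a Borel set. The Gaussian laws overlap, so one of $P^0_x(x_1\in G)$ and $P^0_{\bar x}(x_1\notin G)$ exceeds a constant $\eta_0>0$ that depends only on the ball. By \eqref{e:gir}, $\KL(P^0_x|P^f_x)$ is bounded on the ball by some $C_0$. Then \eqref{e:ent} gives
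\[
P^f_x(x_1\in G)+P^f_{\bar x}(x_1\notin G)\ge e^{-(C_0+\log2)/\eta_0},
\]
as required. By \eqref{e:mom} and Fatou's lemma, the fourth moments of the $\pi_f$ are bounded uniformly over the family.

(b) Write $p_t^f$ for the transition kernel. By invariance,
\[
\|\pi_{f_j}-\pi_f\|_{TV}\le\int\Big(\|p^{f_j}_t(x,\cdot)-p^f_t(x,\cdot)\|_{TV}+\|p_t^f(x,\cdot)-\pi_f\|_{TV}\Big)\pi_{f_j}(dx).
\]
By (a) and the moment bound, the second term is small for large $t$, uniformly in $j$. Fix such a $t$. The $\pi_{f_j}$ are tight, so by Pinsker's inequality it is enough to show that $\KL(P^f_x|P^{f_j}_x)\to0$ uniformly for $x$ in a ball.

Fix $h\in(0,t]$ and $R,\eta>0$, and let $G_j=\{w:|w|\le R,\ |f_j-f|(w)>\eta\}$. Its Lebesgue measure tends to zero, so $\sup_xP^0_x(x_h\in G_j)\to0$. As $\KL(P^f_x|P^0_x)$ is bounded on the ball, \eqref{e:ent} gives $P^f_x(x_h\in G_j)\to0$ uniformly on the ball. Linear growth and \eqref{e:mom} now give, with $C$ depending on the ball,
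\[
\E_x^f|f_j-f|^2(x_h)\le\eta^2+C(1+R^2)P^f_x(x_h\in G_j)+CR^{-2}.
\]
The left side thus tends to zero uniformly on the ball. It is also bounded uniformly in $j$ and $h$, so dominated convergence in \eqref{e:gir} proves the claim. Finally, the Cauchy--Schwarz inequality and the fourth moments turn convergence in total variation into convergence in $\|\cdot\|_*$.

(c) Since $A$ is stable, there is a positive definite quadratic form $U$ with $Ax\cdot\nabla U=-2|x|^2$. Then
\begin{equation}\label{e:U}
(Ax+Jf)\cdot\nabla U\le-|x|^2+C|f|^2,
\end{equation}
which settles the first family. For the second, let $Q(x)=x'\Sigma^{-1}x$. By \eqref{e:lyap},
\begin{equation}\label{e:Q}
(Ax+Jf)\cdot\nabla Q=-\sigma^2|y|^2+2y\cdot f .
\end{equation}
By Proposition \ref{p:ideal}(a), $f=\chi_K(c_\theta y)+O(1)$ uniformly in $K$ and $\mu$. Hence $|f|\le C(1+|y|)$ and $y\cdot f\le\max(c_\theta,0)|y|^2+C|y|$. So \eqref{e:Q} is at most $-\min(\theta,1)\sigma^2|y|^2+C|y|$. Because $\theta>0$, a large multiple of this absorbs the term $C|f|^2$ in \eqref{e:U}. We take $V$ to be $U$ plus that multiple of $Q$.
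\end{proof}

\subsection{Main result}
We write $\pi$ for the invariant law of the spontaneous mode with the learned feedback $\chi_K(W^*r)$. Let $d_{BL}$ be the bounded Lipschitz distance, which metrizes weak convergence and is dominated by $\|\cdot\|_*$. Limits in $(n,\tau)$ are joint limits $n\to\infty$, $\tau\to0$, with no relation imposed between the two.

\begin{theorem}\label{t:main}
Fix $d\ge1$, $m\ge0$, $\lambda,\sigma,\ts>0$, and a narrow family of windows of temperature $\theta$. For all $n$, $\tau$, $K<\infty$ and $u\in\U$, the rule \eqref{e:rule} converges almost surely. With the limit connectivity, the law of the spontaneous activity converges to $\pi$ exponentially fast from every initial state. Moreover:
\begin{enumerate}
\item[(a)] If $\ts^2=\theta\sigma^2$, then
\[
\lim_{K\to\infty}\ \limsup_{n,\tau}\ \sup_{u\in\U}\|\pi-\rho\|_*=0 .
\]
If in addition $\theta=1$, the limit in $(n,\tau)$ is already zero for each $K\ge1$.
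\item[(b)] If $\ts^2\ne\theta\sigma^2$, and in particular if $\theta\le0$, then
\[
\inf_{2\le K<\infty}\ \liminf_{n,\tau}\ \inf_{u\in\U}d_{BL}(\pi,\rho)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first claims are Lemma \ref{l:sa} and Lemma \ref{l:erg}(a,c). Let $\pi^\mu_K$ be the invariant law for the feedback $\chi_K(F_\theta^\mu)$, and let $\mu(u)$ be the law of $(s_0,u_0)$.

\emph{Step 1.} We show that for each $K<\infty$,
\begin{equation}\label{e:step}
\lim_{n,\tau}\ \sup_{u\in\U}\big\|\pi-\pi_K^{\mu(u)}\big\|_*=0 .
\end{equation}
Take any $n_j\to\infty$, $\tau_j\to0$ and $u^j\in\U$. By compactness, we may assume that $\mu_j=\mu(u^j)$ converges to some $\mu$. Let $w_j$ be the corresponding learned function $W^*r$. Let $g$ be a fixed finite combination of the $r_i$ with coefficients in $\R^d$. By Lemma \ref{l:sa}, $w_j(x_0)$ is the projection of $\E[z|x_0]$ on a space that eventually contains $g(x_0)$. By Lemma \ref{l:der},
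\[
\|w_j-F_\theta^{\mu_j}\|_{L^2(\rho^{\mu_j})}\le\|g-F_\theta^{\mu_j}\|_{L^2(\rho^{\mu_j})}+o(1).
\]
By Proposition \ref{p:ideal}(a,b) and dominated convergence, the right side tends to $\|g-F_\theta^\mu\|_{L^2(\rho^\mu)}$. This can be made arbitrarily small by the choice of $g$, so the left side tends to zero. The densities $\rho^{\mu_j}$ are uniformly bounded below on bounded sets. Therefore $w_j\to F_\theta^\mu$ in measure on bounded sets. By Lemma \ref{l:erg}(b), the invariant laws for $\chi_K(w_j)$ and for $\chi_K(F_\theta^{\mu_j})$ both converge to $\pi^\mu_K$. This proves \eqref{e:step}.

\emph{Step 2: proof of (a).} Here $\theta=\tilde\theta>0$. By \eqref{e:id}, Echeverr\'ia's theorem and uniqueness, $\pi^\mu_\infty=\rho^\mu$ for every $\mu\in\M$. Let $K_j\to\infty$ and $\mu_j\to\mu$. Then $\chi_{K_j}(F_\theta^{\mu_j})\to F_\theta^\mu$ locally uniformly, within the second family of Lemma \ref{l:erg}(c). So $\pi_{K_j}^{\mu_j}\to\rho^\mu$ in $\|\cdot\|_*$. By dominated convergence, $\rho^{\mu_j}\to\rho^\mu$ in the same norm. Compactness of $\M$ gives $\sup_\mu\|\pi_K^\mu-\rho^\mu\|_*\to0$ as $K\to\infty$, and we conclude with \eqref{e:step}. If $\theta=1$, then $F^\mu_1=\hat u^\mu$ takes values in $[-1,1]^d$, so $\pi_K^\mu=\rho^\mu$ for every $K\ge1$.

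\emph{Step 3: proof of (b).} Suppose that (b) fails. By \eqref{e:step}, there are $K_j\to K\in[2,\infty]$ and $\mu_j\to\mu$ with $d_{BL}(\pi^{\mu_j}_{K_j},\rho^{\mu_j})\to0$. Then $\pi^{\mu_j}_{K_j}\to\rho^\mu$ weakly, and the feedbacks converge locally uniformly to $f=\chi_K(F^\mu_\theta)$. Passing to the limit in the invariance equations gives $\int(L_f\psi)\rho^\mu=0$ for $\psi\in C_c^\infty$. By \eqref{e:id},
\begin{equation}\label{e:contra}
\int(f-F_{\tilde\theta}^\mu)\cdot\nabla_v\psi\;\rho^\mu=0 .
\end{equation}
Since $\rho^\mu$ has Gaussian tails, a cutoff extends this to all smooth bounded $\psi$ with bounded gradient.

Let $G$ be the first coordinate of $f-F^\mu_{\tilde\theta}$, and recall that $c_\theta\neq c_{\tilde\theta}$. By Proposition \ref{p:ideal}(a), there are three cases.
\begin{itemize}
\item If $K=\infty$, then $G=(c_\theta-c_{\tilde\theta})y_1+O(1)$.
\item If $K<\infty$ and $c_{\tilde\theta}\neq0$, then $G=-c_{\tilde\theta}y_1+O(1)$.
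\item If $K<\infty$ and $c_{\tilde\theta}=0$, then $G=K\,\mathrm{sign}(c_\theta)-\hat u^\mu_1$ for large $y_1$, with $|\hat u_1^\mu|\le1<K$.
\end{itemize}
In each case $G$ has a constant nonzero sign on a half-space $\{y_1\ge R\}$. Take $\psi=\psi_0(y_1)$, with $\psi_0$ smooth, nondecreasing, equal to $0$ below $R$ and to $1$ above $R+1$. Then $\nabla_v\psi=\kappa\dot\psi_0(y_1)e_1$, so the integral in \eqref{e:contra} is nonzero. This is a contradiction.
\end{proof}

Theorem \ref{t:main} concerns the joint state of all neurons at one time. Because the memory neurons encode the past, it also controls trajectories. Let $v$ and $\tilde v$ be the stationary evoked and spontaneous activities of the visible neurons, and put
\[
\mathcal D^2=\inf\ \E\int_0^\infty|v_{-h}-\tilde v_{-h}|^2\,\lambda e^{-\lambda h}\,dh,
\]
where the infimum is over all couplings.

\begin{theorem}\label{t:path}
In the setting of Theorem \ref{t:main}, let $m\ge1$ and $\ts^2=\theta\sigma^2$. Then
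\[
\limsup_{K\to\infty}\ \limsup_{n,\tau}\ \sup_{u\in\U}\mathcal D^2\le\frac{4d}{m\lambda^2}+\frac{2d\sigma^2}{\lambda\sqrt m}.
\]
In particular, take any $d$, any $\epsilon,T>0$ and any narrow family of positive temperature. There is one choice of $\sigma,\ts,\lambda,m,K,n,\tau$ such that, for every $u\in\U$, the stationary spontaneous activity after learning can be coupled with $u$ so that
\[
\frac1T\int_0^T\E\,|\tilde v_t-(u*g_1)_t|^2\,dt\le\epsilon .
\]
\end{theorem}

\begin{proof}
View the past $h\mapsto v_{-h}$ as an element of $L^2(\R_+,\lambda e^{-\lambda h}dh;\R^d)$. Let $\Pi$ be the orthogonal projection on polynomials of degree less than $m$. In any stationary regime with finite variance,
\begin{equation}\label{e:moments}
x^i_0=\int_0^\infty\frac{(\lambda h)^{i-1}}{(i-1)!}\,v_{-h}\,\lambda e^{-\lambda h}\,dh,\qquad 1\le i\le m .
\end{equation}
Hence $\Pi v=\Lambda x_0$ and $\Pi\tilde v=\Lambda\tilde x_0$ for one fixed linear map $\Lambda$. Stationarity gives $\E\|v\|^2=\E|v_0|^2$. The energy of the part of the past that is not stored therefore depends only on the law of the present state:
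\[
\E\|v-\Pi v\|^2=\mathcal E(\rho),\quad \E\|\tilde v-\Pi\tilde v\|^2=\mathcal E(\pi),\quad
\mathcal E(\nu)=\int\big(|J'x|^2-\|\Lambda x\|^2\big)\nu(dx).
\]
Couple $x_0$ and $\tilde x_0$ maximally, and draw each past from its conditional law given the state. Then $\E|x_0-\tilde x_0|^2\le2\|\pi-\rho\|_*$, and orthogonality gives
\[
\mathcal D^2\le C\|\pi-\rho\|_*+2\mathcal E(\rho)+2\mathcal E(\pi)\le4\mathcal E(\rho)+C\|\pi-\rho\|_* .
\]

It remains to bound $\mathcal E(\rho)$. The Laguerre polynomials $\mathcal L_j(\lambda h)$ form an orthonormal basis of the scalar space, and the $j$th coefficient of $e^{-i\omega h}$ is $\lambda(i\omega)^j/(\lambda+i\omega)^{j+1}$. The squared moduli for $j\ge m$ sum to
\[
\Big(\frac{\omega^2}{\lambda^2+\omega^2}\Big)^m\le\frac{\omega^2}{\omega^2+m\lambda^2}.
\]
Let $S_u$ be the spectral measure of $t\mapsto\E[u_t\cdot u_0]$, whose mass is at most $d$. The spectral measure of $v$ is $(1+\omega^2)^{-1}\big(S_u(d\omega)+\frac{d\sigma^2}{2\pi}d\omega\big)$. Therefore
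\[
\mathcal E(\rho)\le\int\frac{S_u(d\omega)+\frac{d\sigma^2}{2\pi}\,d\omega}{\omega^2+m\lambda^2}\le\frac d{m\lambda^2}+\frac{d\sigma^2}{2\lambda\sqrt m}.
\]
The first claim now follows from Theorem \ref{t:main}(a).

For the second, take $\lambda=1/T$. Since $\E|v_t-(u*g_1)_t|^2=d\sigma^2/2$, the infimum over couplings of the error on $[0,T]$ is at most $2e\mathcal D^2+d\sigma^2$. Choose $\sigma$ small and $\ts=\sigma\sqrt\theta$, then $m$, then $K$, and finally $n$ and $\tau$.
\end{proof}

\subsection{Prediction}
Every positive temperature allows replay, but only one gives optimal prediction. Let $\mathcal F_t$ be the $\sigma$-field generated by the evoked activity $(v_h)_{h\le t}$. The Bayesian predictor of the incoming drive is $p_t=\E[u_t|\mathcal F_t]$.

\begin{theorem}\label{t:pred}
Fix $u\in\U$, $\lambda,\sigma>0$ and a narrow family of temperature $\theta$. Then
\[
\lim_{m\to\infty}\ \lim_{n,\tau}\ \E|W^*r(x_0)-p_0|^2=0\quad\text{if and only if}\quad\theta=1 .
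\]
Suppose that $\theta=1$, $\ts=\sigma$ and $1\le K<\infty$. Let $P_T$ be the evoked law of $(v_t)_{t\le T}$, and let $\tilde P_T$ be its law when the trained network is switched to the spontaneous mode at time $0$. Then $\sup_{T>0}T^{-1}\KL(P_T|\tilde P_T)$ tends to zero in the same limit.
\end{theorem}

\begin{proof}
By Lemmas \ref{l:sa} and \ref{l:der} and the density of the span of the $r_j$, we have $W^*r\to F_\theta$ in $L^2(\rho)$. Since $\hat u(x_0)=\E[p_0|x_0]$, the inner limit equals
\[
\E|\hat u(x_0)-p_0|^2+c_\theta^2\,\E|\nabla_v\log\rho(x_0)|^2 .
\]
By \eqref{e:moments} and the completeness of the Laguerre polynomials, the $\sigma$-fields generated by $x_0$ increase with $m$ to $\mathcal F_0$, up to null sets. The first term thus tends to zero by martingale convergence. Integration by parts gives $\E[v_0\cdot\nabla_v\log\rho(x_0)]=-d$. So the second term is at least $c_\theta^2d^2/\E|v_0|^2$ for every $m$. This proves the equivalence.

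Now let $f=\chi_K(W^*r)$. The innovation $\sigma^{-1}(Y_t-Y_0-\int_0^tp_h\,dh)$ is a continuous $\mathcal F_t$-martingale with quadratic variation $tI$, hence a Brownian motion. A Girsanov transformation with bounded integrand replaces the drift $p_t$ by $f(x_t)$ on $[0,T]$ and leaves the law on $\mathcal F_0$ unchanged. By uniqueness for \eqref{e:sp}, the transformed law is $\tilde P_T$. By stationarity,
\[
\KL(P_T|\tilde P_T)=\frac T{2\sigma^2}\E|f(x_0)-p_0|^2\le\frac T{2\sigma^2}\E|W^*r(x_0)-p_0|^2,
\]
where the inequality holds because $p_0\in[-1,1]^d$.
\end{proof}

\subsection{Stability}
At nonpositive temperature, the failure in Theorem \ref{t:main}(b) need not be small, even when the noise is weak.

\begin{proposition}
\begin{enumerate}
\item[(a)] Let $\theta\le0$ and $u\equiv0$. For all $m\ge0$ and $\lambda,\sigma,\ts>0$, we have $\lim_{K\to\infty}\lim_{n,\tau}\int|v|^2d\pi=\infty$.
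\item[(b)] For every stimulus, the noiseless and unsaturated limit network at temperature zero, $\dot x=Ax+JF_0(x)$, has no nonempty compact set that attracts a neighborhood of itself.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{e:step}, the inner limit is $\int|v|^2d\pi^\mu_K$. Suppose that it stays bounded along some $K_j\to\infty$. By \eqref{e:moments} and Jensen's inequality, so does $\int|x|^2d\pi^\mu_{K_j}$. A weak limit point then has finite variance and, by Echeverr\'ia's theorem, is invariant for the linear feedback $f=c_\theta y$. Under it, $L_fQ$ must have mean zero. But \eqref{e:Q} gives $L_fQ=-\theta\sigma^2|y|^2+\ts^2\kappa d>0$.

(b) Identity \eqref{e:id} with $\ts=0$ says that this Lipschitz flow preserves $\rho$. If a compact set attracted an open neighborhood, the points of that neighborhood outside the set would be non-recurrent. They form a nonempty open set, which has positive $\rho$-measure. This contradicts Poincar\'e's recurrence theorem.
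\end{proof}

\section{Discussion and conclusion}
In the network studied here, STDP and homeostatic plasticity build a generative model of any bounded ergodic stimulus, provided that the window and the noise satisfy $\ts^2=\theta\sigma^2$. The size of the network can be chosen before the stimulus is known. The model is reached from every initial state, so no cue is needed. What is replayed is the stimulus as filtered by the membrane, as in \cite{gw}, but no slowness assumption is used.

The analysis refines the view of STDP as a differential operator. A noisy trajectory has many derivatives, and the window selects one. Lobes of equal width select the symmetric derivative. The limit network then transports the evoked distribution correctly, but lacks the restoring force that would hold activity there against noise. By \eqref{e:F}, a positive temperature adds exactly this force, $\frac12\theta\sigma^2\nabla_v\log\rho$. This does not contradict \cite{gw}, where learning is noiseless and the temperature plays no role.

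The relation $\ts^2=\theta\sigma^2$ ties a property of synapses to a property of activity. If the noise is intrinsic, and thus the same in both modes, it requires $\theta=1$. By \eqref{e:win}, this means that the post-before-pre part of the window has vanishing first moment. Windows without such a part also arise from likelihood maximization \cite{pfister}, and shifted windows were proposed in \cite{babadi} to stabilize weights. The present results suggest another function for a shift, which is to stabilize replay.

The results have several restrictions. Neurons are rate-based, the memory is linear, and only the feedback synapses are plastic. Noise enters through the visible neurons only. The feedback is silent during learning, plasticity is frozen during replay, and the proof uses saturation to control the feedback in rarely visited states. Theorem \ref{t:path} gives an explicit memory length, of order $T^2$ for a horizon $T$ at fixed accuracy. By contrast, the number $n$ comes from a compactness argument, and we give no bound on it or on the learning time, which depends on the stimulus. Quantitative bounds for structured stimuli, and plastic hidden connections, remain open.

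\begin{thebibliography}{99}

\bibitem[Asabuki and Clopath, 2024]{ac}
Asabuki, T. and Clopath, C. (2024). Embedding stochastic dynamics of the environment in spontaneous activity by prediction-based plasticity. {\em eLife}, reviewed preprint 95243.

\bibitem[Asabuki and Fukai, 2024]{af}
Asabuki, T. and Fukai, T. (2024). Predictive learning rules generate a cortical-like replay of probabilistic sensory experiences. {\em eLife}, reviewed preprint 92712.

\bibitem[Babadi and Abbott, 2010]{babadi}
Babadi, B. and Abbott, L. (2010). Intrinsic stability of temporally shifted spike-timing dependent plasticity. {\em PLoS Computational Biology}, 6(11):e1000961.

\bibitem[Berkes et~al., 2011]{berkes}
Berkes, P., Orb\'an, G., Lengyel, M., and Fiser, J. (2011). Spontaneous cortical activity reveals hallmarks of an optimal internal model of the environment. {\em Science}, 331:83--87.

\bibitem[Bishop, 2022]{bishop}
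Bishop, A. (2022). Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018.

\bibitem[Boffi and Vanden-Eijnden, 2024]{boffi}
Boffi, N. and Vanden-Eijnden, E. (2024). Model-free learning of probability flows: elucidating the nonequilibrium dynamics of flocking. arXiv:2411.14317.

\bibitem[Boyd and Chua, 1985]{boyd}
Boyd, S. and Chua, L. (1985). Fading memory and the problem of approximating nonlinear operators with Volterra series. {\em IEEE Transactions on Circuits and Systems}, 32:1150--1161.

\bibitem[Cao and Vempala, 2025]{cao}
Cao, X. and Vempala, S. (2025). Provable long-range benefits of next-token prediction. arXiv:2512.07818.

\bibitem[Ethier and Kurtz, 1986]{ek}
Ethier, S. and Kurtz, T. (1986). {\em Markov Processes: Characterization and Convergence}. Wiley.

\bibitem[Galtier et~al., 2014]{gmwj}
Galtier, M., Marini, C., Wainrib, G., and Jaeger, H. (2014). Relative entropy minimizing noisy non-linear neural network to approximate stochastic processes. {\em Neural Networks}, 56:10--21.

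\bibitem[Galtier and Wainrib, 2013]{gw}
Galtier, M. and Wainrib, G. (2013). A biological gradient descent for prediction through a combination of STDP and homeostatic plasticity. {\em Neural Computation}, 25:2815--2832. arXiv:1206.4812.

\bibitem[Gy\"ongy, 1986]{gyongy}
Gy\"ongy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. {\em Probability Theory and Related Fields}, 71:501--516.

\bibitem[Gy\"orfi, 1980]{gyorfi}
Gy\"orfi, L. (1980). Stochastic approximation from ergodic sample for linear regression. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 54:47--55.

\bibitem[Hairer et~al., 2011]{hms}
Hairer, M., Mattingly, J., and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. {\em Probability Theory and Related Fields}, 149:223--259.

\bibitem[Hart et~al., 2021]{hart}
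Hart, A., Hook, J., and Dawes, J. (2021). Echo state networks trained by Tikhonov least squares are $L^2(\mu)$ approximators of ergodic dynamical systems. {\em Physica D}, 421:132882.

\bibitem[Hornik, 1991]{hornik}
Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. {\em Neural Networks}, 4:251--257.

\bibitem[Jaeger and Haas, 2004]{jaeger}
Jaeger, H. and Haas, H. (2004). Harnessing nonlinearity: predicting chaotic systems and saving energy in wireless communication. {\em Science}, 304:78--80.

\bibitem[Karatzas and Shreve, 1991]{ks}
Karatzas, I. and Shreve, S. (1991). {\em Brownian Motion and Stochastic Calculus}. Springer, second edition.

\bibitem[Kenet et~al., 2003]{kenet}
Kenet, T., Bibitchkov, D., Tsodyks, M., Grinvald, A., and Arieli, A. (2003). Spontaneously emerging cortical representations of visual attributes. {\em Nature}, 425:954--956.

\bibitem[Krishna et~al., 2024]{krishna}
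Krishna, N., Bredenberg, C., Levenstein, D., Richards, B., and Lajoie, G. (2024). Sufficient conditions for offline reactivation in recurrent neural networks. In {\em International Conference on Learning Representations}.

\bibitem[Lu et~al., 2018]{lu}
Lu, Z., Hunt, B., and Ott, E. (2018). Attractor reconstruction by machine learning. {\em Chaos}, 28:061104.

\bibitem[Nelson, 1967]{nelson}
Nelson, E. (1967). {\em Dynamical Theories of Brownian Motion}. Princeton University Press.

\bibitem[Pfister et~al., 2006]{pfister}
Pfister, J.-P., Toyoizumi, T., Barber, D., and Gerstner, W. (2006). Optimal spike-timing-dependent plasticity for precise action potential firing in supervised learning. {\em Neural Computation}, 18:1318--1348.

\bibitem[Song et~al., 2021]{song}
Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. In {\em International Conference on Learning Representations}.

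\bibitem[Sussmann, 1992]{sussmann}
Sussmann, H. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. {\em Neural Networks}, 5:589--593.

\bibitem[Wieck-Sosa and Shalizi, 2026]{wieck}
Wieck-Sosa, M. and Shalizi, C. (2026). Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524.

\bibitem[Xie and Seung, 2000]{xie}
Xie, X. and Seung, H. (2000). Spike-based learning rules and stabilization of persistent neural activity. In {\em Advances in Neural Information Processing Systems 12}.

\end{thebibliography}
\end{document}
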